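# Admissible minimax generalized Bayes estimation of linear combinations of restricted location parameters without normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of linear combinations of $k$ positive location parameters under squared error loss, with a known error density. Kubokawa (2012) found a prior whose generalized Bayes estimator is admissible and minimax when the errors are normal, and left the general location family open. We prove that such a prior exists, on the closed orthant, for every $k$ and all independent errors with densities and finite variances. This holds also for several linear combinations estimated jointly, and, under finite third moments, for dependent errors and pointed convex cones with interior. The estimator can be chosen to retain, at every parameter value, any fixed fraction less than one of the risk reduction of a given minimax estimator. In this generality the prior is a limit of solutions of finite-dimensional convex programs. For one linear combination and independent, log-concave, infinitely divisible errors whose Lévy measures lie on the positive half-line, we give an explicit prior. This class includes the normal, exponential and Gumbel distributions and the gamma distributions with shape at least one.

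**Keywords and phrases:** admissibility, generalized Bayes estimator, infinite divisibility, minimaxity, potential measure, restricted parameters.

## 1. Introduction

For a single location parameter on a half-line, the uniform prior yields an admissible minimax estimator under the conditions of Katz (1961) and Farrell (1964). For a normal mean vector in a convex set, it still improves on the unbiased estimator in total squared error (Hartigan, 2004). Linear combinations behave differently. Kubokawa (2012) proved that the uniform prior on the positive orthant fails to give a minimax estimator as soon as two coefficients have the same sign. Kubokawa and Strawderman (2011a, b) extended this analysis to truncated estimators and to sets of linear combinations. Related failures of projection estimators in normal models are studied by Shinozaki and Chang (1999) and Freyberger and Kappenberg (2026).

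Kubokawa (2012, Section 4) therefore asked which prior does give a minimax estimator. For normal errors he found one, with an admissible estimator, by placing each group of parameters whose coefficients share a sign on a ray. He left the general location family open, and we know of no later solution.

A ray is not adequate in general. Suppose that $X_i-\mu_i$, $i=1,\dots,k$, are independent standard exponential variables, $k\ge2$, and the prior is carried by $\{tv:t\ge0\}$ with $v_1>0$. The posterior mean of $\sum_i\mu_i$ is then at most a constant multiple of $X_1$, and its risk is unbounded in $\mu_2$.

Our model is
$$X=\mu+\epsilon,\qquad \mu\in D\subset\mathbb R^k,$$
where $\epsilon$ has a known Lebesgue density $f$ and $E\|\epsilon\|^2<\infty$. After subtracting a known vector, we assume $E[\epsilon]=0$. We estimate $\theta=A\mu$, for a known nonzero $q\times k$ matrix $A$, with risk $R(\mu,\hat\theta)=E_\mu\|\hat\theta-\theta\|^2$. One of the following conditions is assumed throughout.

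**(C1)** $D=\{\mu:\mu_i>0,\ i=1,\dots,k\}$, the components of $\epsilon$ are independent, and no column of $A$ is zero.

**(C2)** $D$ is a nonempty open convex cone whose closure contains no line, and $E\|\epsilon\|^3<\infty$.

The condition on the columns says only that every $\mu_i$ enters $\theta$. Kubokawa's model is (C1) with $q=1$.

The unbiased estimator $\hat\theta^U=AX$ has constant risk $R_0=E\|A\epsilon\|^2$. We write
$$\Delta(\mu,\hat\theta)=R_0-R(\mu,\hat\theta)$$
for the risk reduction of $\hat\theta$. A prior is a measure $\pi$ on the closure $\bar D$ which is finite on bounded sets. It may charge the boundary. Its generalized Bayes estimator is the posterior mean
$$\hat\theta^\pi(x)=\frac1{m_\pi(x)}\int A\mu\, f(x-\mu)\,\pi(d\mu),\qquad m_\pi(x)=\int f(x-\mu)\,\pi(d\mu).\tag{1.1}$$
We call it well defined if, for every $\mu\in\bar D$, the integrals converge absolutely and $m_\pi(X)>0$ with $P_\mu$-probability one.

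Section 2 collects known facts about the risk. In Section 3 we prove that under (C1) or (C2) there is always a prior for which $\hat\theta^\pi$ is admissible and minimax (Proposition 3.1). No smoothness, symmetry or positivity of $f$ is needed. The construction starts from the restricted Bayes principle of Hodges and Lehmann (1952), which produces a limit of Bayes estimators. For exponential families, such limits are identified as generalized Bayes by the theory of Sacks (1963). For general $f$, prior mass escaping to infinity may affect the limit. Our main step is a bound on the priors which excludes this under (C1) with only two moments.

That prior is not in closed form. In Section 4 we give an explicit one under (C1) with $q=1$, when the errors are log-concave and infinitely divisible with Lévy measures on $(0,\infty)$ (Proposition 4.1). It replaces Kubokawa's ray by the path of a subordinator, and for normal errors it gives his estimator. Potential priors have been used for predictive densities by Li and Komaki (2026); the loss and the minimaxity argument here are different. Section 5 gives an application to scale parameters.

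## 2. Minimaxity of the unbiased estimator and a risk inequality

Throughout, $C$ denotes a finite constant which may change from line to line.

**Lemma 2.1.** *For bounded measurable $\varphi$, the function $\mu\mapsto E_\mu[\varphi(X)]$ is continuous. Every risk function is lower semicontinuous.*

*Proof.* If $\mu_j\to\mu$, then $f(\cdot-\mu_j)\to f(\cdot-\mu)$ in $L^1$, which gives the first claim. For the second, pass to a subsequence which attains the lower limit of the risks and along which the densities converge almost everywhere, and apply Fatou's lemma. □

The next inequality is of the type used by Eaton (1992, 2001).

**Lemma 2.2.** *Let $\pi$ be a $\sigma$-finite measure on $\mathbb R^k$ with $\int(1+\|\mu\|)f(x-\mu)\pi(d\mu)<\infty$ for almost all $x$. Let $\phi\ge0$ be bounded and measurable, with $\int R(\mu,\hat\theta^\pi)\phi^2d\pi<\infty$. Then every estimator $\hat\theta$ satisfies*
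$$\int\{R(\mu,\hat\theta^\pi)-R(\mu,\hat\theta)\}\phi(\mu)^2\pi(d\mu)\le\mathcal E_\pi(\phi),$$
*where*
$$\mathcal E_\pi(\phi)=\int_{m_\pi>0}\iint\|A(\mu-\mu')\|^2\{\phi(\mu)-\phi(\mu')\}^2\frac{f(x-\mu)f(x-\mu')}{m_\pi(x)}\,\pi(d\mu)\pi(d\mu')\,dx .$$

*Proof.* We may assume $\int R(\mu,\hat\theta)\phi^2d\pi<\infty$. Fix $x$, and let $E^x$ denote expectation over independent draws $\mu,\mu'$ from the posterior. Write $\phi'=\phi(\mu')$, $\theta'=A\mu'$, $u=\hat\theta(x)-\hat\theta^\pi(x)$ and $e(x)=E^x[\|\theta-\theta'\|^2(\phi-\phi')^2]$. The vector
$$w=E^x[\phi^2(\theta-\hat\theta^\pi)]=\tfrac12E^x[(\theta-\theta')(\phi-\phi')(\phi+\phi')]$$
satisfies $\|w\|^2\le e(x)E^x[\phi^2]$ by the Cauchy–Schwarz inequality. Hence
$$E^x\big[\phi^2(\|\hat\theta^\pi-\theta\|^2-\|\hat\theta-\theta\|^2)\big]=2u^tw-\|u\|^2E^x[\phi^2]\le e(x).$$
Now integrate against $m_\pi(x)dx$. □

The minimax value is known; see Kubokawa (2012) and Marchand and Strawderman (2012). We include a short proof covering both of our settings.

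**Proposition 2.1 (minimax value).** *The minimax risk over $D$ is $R_0$. Thus $\hat\theta$ is minimax if and only if $\Delta(\mu,\hat\theta)\ge0$ for all $\mu\in D$.*

*Proof.* Let $\pi$ be Lebesgue measure on $\mathbb R^k$, so that $m_\pi=1$ and $\hat\theta^\pi=\hat\theta^U$. Take a continuous $\phi\ge0$ with compact support in $D$ and $\int\phi^2=1$. For $\phi_r(\mu)=r^{-k/2}\phi(\mu/r)$, the function $\phi_r^2$ is a probability density on $D$. If $\epsilon'$ is an independent copy of $\epsilon$, dominated convergence gives
$$\mathcal E_\pi(\phi_r)=E\Big[\|A(\epsilon-\epsilon')\|^2\int\{\phi(y+(\epsilon-\epsilon')/r)-\phi(y)\}^2dy\Big]\to0\qquad(r\to\infty).$$
By Lemma 2.2, $\inf_D\Delta(\mu,\hat\theta)\le0$ for every $\hat\theta$. □

## 3. Is there always an admissible minimax generalized Bayes estimator?

Let $\mathcal M$ be the class of minimax estimators. It is convex because $\Delta(\mu,\cdot)$ is concave. We first show that a measure cannot grow quickly if every member of $\mathcal M$ has a bounded integrated risk reduction against it. We then construct a sequence of such measures and take a limit.

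### 3.1. Growth of priors with bounded risk reduction

**Lemma 3.1.** *Let $\zeta$ be a real random variable with a density, mean zero and finite variance. There are $c,d>0$ such that, for each $r\ge0$, some bounded function $h_r$ satisfies*
$$-E[2\zeta h_r(t+\zeta)+h_r(t+\zeta)^2]\ \ge\ \frac{c}{r+d}\,I(|t-r|\le d)\qquad\text{for all }t\ge0.\tag{3.1}$$

*Proof.* Put $F(u)=P(\zeta\le u)$ and $\tau(u)=-E[\zeta I(\zeta\le u)]$. The function $\tau$ is continuous and nonnegative, and $\tau(0)>0$. Choose $d,\tau_0>0$ with $\tau\ge\tau_0$ on $[-d,d]$. Let $\gamma=\min(d\tau_0/4,\,d^2/2)$, $T=r+d$, and
$$h_r(s)=\frac\gamma T\Big\{I(s\le r)+\frac1T\int_0^rI(s\le u)\,du\Big\}.$$
Since $0\le h_r(s)\le(2\gamma/T)I(s\le r)$, the left side of (3.1) is at least
$$\frac{2\gamma}T\tau(r-t)+\frac{2\gamma}{T^2}\int_0^r\tau(u-t)\,du-\frac{4\gamma^2}{T^2}F(r-t).\tag{3.2}$$

If $0\le t<r-d$, the integral is at least $d\tau_0\ge4\gamma$, so (3.2) is nonnegative.

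If $t>r+d$, then $\tau(r-t)\ge d\,F(r-t)$ and $2\gamma d/T\ge2\gamma d^2/T^2\ge4\gamma^2/T^2$, so (3.2) is again nonnegative.

If $|t-r|\le d$, the first term is at least $2\gamma\tau_0/T$, while $4\gamma^2/T^2\le\gamma\tau_0/T$. Thus (3.1) holds with $c=\gamma\tau_0$. □

For $B<\infty$, let $\mathcal P_B$ be the set of measures $\pi$ on $D$ such that
$$\int\Delta(\mu,\hat\theta)\,\pi(d\mu)\le B\qquad\text{for all }\hat\theta\in\mathcal M .$$

**Lemma 3.2.** *Assume (C1) or (C2).*

*(a) For each $\mu\in D$, some $\hat\theta\in\mathcal M$ has $\Delta(\mu,\hat\theta)>0$.*

*(b) $\sup_{\pi\in\mathcal P_B}\pi(\|\mu\|\le r)\le C(1+r)^2$ for all $r\ge0$.*

*(c) For every bounded measurable set $K$,*
$$\lim_{r\to\infty}\ \sup_{\pi\in\mathcal P_B}\int_{\|\mu\|>r}(1+\|\mu\|)P_\mu(X\in K)\,\pi(d\mu)=0 .$$

*Proof.* Assume (C1). For a row $a^t$ of $A$ and a sign $s=\pm1$, define $b$ by $b_i=\max(sa_i,0)$. Let $\mathcal B$ be the finite set of nonzero vectors obtained in this way. Since no column of $A$ vanishes, there is $c_0>0$ with
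$$\max_{b\in\mathcal B}b^t\mu\ge c_0\|\mu\|\qquad(\mu\in D).\tag{3.3}$$

For $b\in\mathcal B$, apply Lemma 3.1 to $\zeta=b^t\epsilon$, and add $s\,h_r(b^tX)$ to the component $a^tX$ of $\hat\theta^U$. The variable $sa^t\epsilon-b^t\epsilon$ has mean zero and is independent of $b^t\epsilon$. Hence the risk reduction of this estimator is the left side of (3.1) at $t=b^t\mu$. The estimator is therefore minimax, and the choice $r=b^t\mu$ proves (a).

For $\pi\in\mathcal P_B$, the same estimator gives $\pi(|b^t\mu-r|\le d)\le B(r+d)/c$. Covering $[j,j+1]$ by a fixed number of intervals of length $2d$, we get
$$\pi(j\le b^t\mu<j+1)\le C(1+j),\qquad j=0,1,\dots\tag{3.4}$$
Summation proves (b).

Choose $M$ with $|b^tx|\le M$ for all $x\in K$ and $b\in\mathcal B$. Split the integral in (c) according to which $b$ attains the maximum in (3.3). By (3.4), it is at most
$$C\sum_{b\in\mathcal B}\ \sum_{j>c_0r-1}(1+j)^2P(|j+b^t\epsilon|\le M+1).$$
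This tends to zero, because
$$\sum_{j\ge0}(1+j)^2P(|j+b^t\epsilon|\le M+1)\le(2M+3)E[(|b^t\epsilon|+M+2)^2]<\infty .$$

Now assume (C2). Let $a^t$ be a nonzero row of $A$. The covariance matrix $\Sigma$ of $\epsilon$ is nonsingular, and the dual cone of $\bar D$ has nonempty interior. So we can choose $b$ such that $\omega=a^t\Sigma b\ne0$ and $b^t\mu\ge c_0\|\mu\|$ on $D$ for some $c_0>0$. Put $\zeta=b^t\epsilon$, and let
$$\ell=\max\{1,\ 20E[|a^t\epsilon|\zeta^2]/|\omega|\},\qquad h(s)=1/\max(\ell+s,\ell/2).$$
For $t\ge0$ and $T=\ell+t$ we have
$$\Big|h(t+\zeta)-\frac1T+\frac\zeta{T^2}\Big|\le\frac{10\zeta^2}{\ell T^2}.$$
Indeed, if $|\zeta|\le T/2$, the left side equals $\zeta^2/\{T^2(T+\zeta)\}\le2\zeta^2/T^3$. Otherwise it is at most $2/\ell+|\zeta|/T^2\le8\zeta^2/(\ell T^2)+2\zeta^2/T^3$. Multiplying by $a^t\epsilon$ and taking expectations gives
$$-\operatorname{sgn}(\omega)E[a^t\epsilon\,h(t+\zeta)]\ge\frac{|\omega|}{2T^2}.$$
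Also, with $C_1=4+16E[\zeta^2]$,
$$E[h(t+\zeta)^2]\le\frac4{T^2}+\frac4{\ell^2}P(|\zeta|>T/2)\le\frac{C_1}{T^2}.$$
Adding $\omega h(b^tX)/(2C_1)$ to the component $a^tX$ of $\hat\theta^U$ thus gives an estimator with
$$\Delta(\mu,\hat\theta)\ge\frac{\omega^2}{4C_1(\ell+b^t\mu)^2}.$$
This proves (a). It also shows that $\int(1+\|\mu\|)^{-2}d\pi\le C$ on $\mathcal P_B$, which gives (b). Finally, $E\|\epsilon\|^3<\infty$ implies $(1+\|\mu\|)^3P_\mu(X\in K)\to0$ as $\|\mu\|\to\infty$, and (c) follows. □

### 3.2. A sequence of finite priors

Fix a probability measure $\lambda$ on $D$ with support $\bar D$, an estimator $\hat\theta^0\in\mathcal M$, and $\kappa\in[0,1)$. Let
$$\beta(\mu)=\kappa\Delta(\mu,\hat\theta^0),\qquad\mathcal F=\{\hat\theta:\Delta(\mu,\hat\theta)\ge\beta(\mu)\text{ for all }\mu\in D\}.$$
Then $\mathcal F\subset\mathcal M$, with equality when $\kappa=0$. Choose $\xi_1,\xi_2,\ldots\in D$ such that the points $(\xi_j,\beta(\xi_j))$ are dense in the graph of $\beta$.

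For a finite measure $\pi$, put $J(\pi)=\int\|\hat\theta^\pi(x)-Ax\|^2m_\pi(x)dx$. Jensen's inequality gives $J(\pi)\le R_0\pi(\bar D)$. Completing the square gives
$$\int\Delta(\mu,\hat\theta)\,\pi(d\mu)=J(\pi)-\int\|\hat\theta-\hat\theta^\pi\|^2m_\pi\,dx,\tag{3.5}$$
where both sides may be $-\infty$. With $\delta_\xi$ the unit mass at $\xi$, define
$$V_n(p)=J\Big(\lambda+\sum_{j=1}^np_j\delta_{\xi_j}\Big)-\sum_{j=1}^np_j\beta(\xi_j),\qquad p\in[0,\infty)^n .$$

**Lemma 3.3.** *Assume (C1) or (C2). The function $V_n$ is convex and attains its minimum. For a minimizer $p$, let $\pi_n=\lambda+\sum_{j\le n}p_j\delta_{\xi_j}$. Then:*

*(a) $\pi_n\in\mathcal P_B$ with $B=R_0/(1-\kappa)$.*

*(b) There is a minimizer $\hat\theta^*$ of $\int R(\mu,\hat\theta)\lambda(d\mu)$ over $\mathcal F$, unique up to $m_\lambda dx$-null sets, and $\int\|\hat\theta^{\pi_n}-\hat\theta^*\|^2m_\lambda\,dx\to0$.*

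*Proof.* A set which is null for $m_\lambda dx$ is $P_\mu$-null for $\lambda$-almost all $\mu$. By Lemma 2.1 it is then $P_\mu$-null for all $\mu\in\bar D$. Risks are therefore well defined on the affine Hilbert space $H=\hat\theta^U+L^2(m_\lambda dx;\mathbb R^q)$, which contains $\mathcal M$.

Let
$$\mathcal F_n=\{\hat\theta\in H:\Delta(\xi_j,\hat\theta)\ge\beta(\xi_j),\ j\le n\}.$$
These sets are convex, decreasing, closed by Fatou's lemma, and contain $\hat\theta^0$. Their intersection is $\mathcal F$, by the upper semicontinuity of $\Delta(\cdot,\hat\theta)$ and the choice of the $\xi_j$.

By (3.5), the unique maximizers of $\int\Delta\,d\lambda$ over $\mathcal F_n$ and $\mathcal F$ are the projections $\hat\theta_n$ and $\hat\theta^*$ of $\hat\theta^\lambda$ on these sets. For $n'>n$, the projection inequality gives
$$\|\hat\theta_{n'}-\hat\theta_n\|_H^2\le\|\hat\theta_{n'}-\hat\theta^\lambda\|_H^2-\|\hat\theta_n-\hat\theta^\lambda\|_H^2 .$$
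The distances $\|\hat\theta_n-\hat\theta^\lambda\|_H$ increase and are bounded by $\|\hat\theta^*-\hat\theta^\lambda\|_H$. So $\hat\theta_n$ converges to a point of $\mathcal F$, and this point must be $\hat\theta^*$.

Let $\Omega_n$ be the convex set of those $\hat\theta\in H$ with finite risk at $\xi_1,\dots,\xi_n$. On $\Omega_n$ define
$$\mathcal L(\hat\theta,p)=\int\Delta(\mu,\hat\theta)\lambda(d\mu)+\sum_{j\le n}p_j\{\Delta(\xi_j,\hat\theta)-\beta(\xi_j)\}.$$
Every estimator with $\hat\theta-\hat\theta^U$ bounded lies in $\Omega_n$. Hence (3.5) and truncation give $\sup_{\Omega_n}\mathcal L(\cdot,p)=V_n(p)$. In particular $V_n$ is convex.

For $\tilde\theta\in\mathcal M$, concavity gives
$$\Delta(\mu,\kappa\hat\theta^0+(1-\kappa)\tilde\theta)\ge\beta(\mu)+(1-\kappa)\Delta(\mu,\tilde\theta).\tag{3.6}$$
Take for $\tilde\theta$ the average of the estimators given by Lemma 3.2(a) at $\xi_1,\dots,\xi_n$. Then (3.6) shows that the $n$ constraints can hold strictly.

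We now use the Lagrange duality theorem (Luenberger, 1969, Section 8.6). It states that if a concave program on a convex set has finitely many concave constraints, a strictly feasible point and a finite value, then the dual minimum is attained and equals that value. Thus $V_n$ has a minimizer, and every minimizer $p$ satisfies
$$V_n(p)=\int\Delta(\mu,\hat\theta_n)\lambda(d\mu)\le R_0 .$$
Since $\hat\theta_n$ is feasible,
$$V_n(p)\le\mathcal L(\hat\theta_n,p)=V_n(p)-\int\|\hat\theta_n-\hat\theta^{\pi_n}\|^2m_{\pi_n}dx .$$
So $\hat\theta_n=\hat\theta^{\pi_n}$, which proves (b). For any $\tilde\theta\in\mathcal M$, (3.6) and $\beta\ge0$ give
$$(1-\kappa)\int\Delta(\mu,\tilde\theta)\,\pi_n(d\mu)\le\mathcal L(\kappa\hat\theta^0+(1-\kappa)\tilde\theta,p)\le V_n(p)\le R_0,$$
which is (a). □

### 3.3. The limiting prior

We can now answer the question in the title of this section. Vague convergence means convergence of the integrals of continuous functions with compact support in $\bar D$.

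**Proposition 3.1 (the general location family).** *Assume (C1) or (C2). Let $\lambda$ be a probability measure on $D$ with support $\bar D$, let $\hat\theta^0$ be minimax, and let $0\le\kappa<1$. There is a prior $\pi\ge\lambda$ on $\bar D$, with $\pi(\|\mu\|\le r)=O(r^2)$ as $r\to\infty$, whose generalized Bayes estimator $\hat\theta^\pi$ is well defined, admissible and minimax. It satisfies*
$$R(\mu,\hat\theta^\pi)\le\kappa R(\mu,\hat\theta^0)+(1-\kappa)R_0\qquad\text{for all }\mu\in D,\tag{3.7}$$
*and it has the smallest Bayes risk under $\lambda$ among all estimators satisfying (3.7). Every vague limit point of the sequence $\pi_n$ in Lemma 3.3 is such a prior.*

*Proof.* By Lemmas 3.3(a) and 3.2(b), the sequence $\pi_n$ has vague limit points. Let $\pi$ be one, and pass to a subsequence converging to it. Then $\pi\ge\lambda$. Integrals of nonnegative lower semicontinuous functions are lower semicontinuous under vague convergence, so $\pi$ inherits the bounds (b) and (c) of Lemma 3.2.

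In particular, for bounded $K$,
$$\int_K\int(1+\|\mu\|)f(x-\mu)\,\pi(d\mu)\,dx<\infty .$$
Also $m_\pi\ge m_\lambda>0$ almost surely under every $P_\mu$, $\mu\in\bar D$. So $\hat\theta^\pi$ is well defined.

Let $\varphi$ be bounded and measurable with bounded support. The function $E_\mu[\varphi(X)]$ is continuous in $\mu$, so vague convergence and Lemma 3.2(c) give
$$\int E_\mu[\varphi]\,d\pi_n\to\int E_\mu[\varphi]\,d\pi,\qquad\int A\mu\,E_\mu[\varphi]\,d\pi_n\to\int A\mu\,E_\mu[\varphi]\,d\pi .$$
By Fubini's theorem, this says that
$$\int\varphi\,m_{\pi_n}dx\to\int\varphi\,m_\pi dx,\qquad\int\varphi\,\hat\theta^{\pi_n}m_{\pi_n}dx\to\int\varphi\,\hat\theta^\pi m_\pi dx.\tag{3.8}$$

By Lemma 3.3(b), along a further subsequence $\hat\theta^{\pi_n}\to\hat\theta^*$ almost everywhere on $\{m_\lambda>0\}$. By Egorov's theorem this set is, up to a null set, a countable union of bounded sets on which $\hat\theta^*$ is bounded and the convergence is uniform. For a measurable subset $K$ of any one of them, (3.8) gives
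$$\int_K\hat\theta^\pi m_\pi dx=\lim_n\int_K\hat\theta^{\pi_n}m_{\pi_n}dx=\lim_n\int_K\hat\theta^*m_{\pi_n}dx=\int_K\hat\theta^*m_\pi dx .$$
Hence $\hat\theta^\pi=\hat\theta^*$ almost everywhere on $\{m_\lambda>0\}$. This proves (3.7), minimaxity, and optimality under $\lambda$.

Finally, suppose that $R(\mu,\hat\theta)\le R(\mu,\hat\theta^\pi)$ on $D$. Then $\hat\theta\in\mathcal F$, and $\hat\theta$ also minimizes the Bayes risk under $\lambda$ over $\mathcal F$. By uniqueness, $\hat\theta=\hat\theta^\pi$ almost surely under every $P_\mu$. So $\hat\theta^\pi$ is admissible. □

For example, under (C1) with $q=1$ one may take for $\hat\theta^0$ the truncated estimator of Kubokawa (2012, Proposition 2.2). Any fraction $\kappa<1$ of its risk reduction is then attained, at all $\mu$ simultaneously, by an admissible generalized Bayes estimator.

## 4. Admissible and minimax estimation in infinitely divisible distributions

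In this section we assume (C1) with $\theta=a^t\mu$, so that all $a_i\ne0$, together with the following condition.

**(C3)** Each $\epsilon_i$ has a log-concave density $f_i$ and is infinitely divisible, with Gaussian variance $v_i\ge0$ and Lévy measure $\nu_i$ carried by $(0,\infty)$.

The distributions may differ between coordinates. Under (C3), $v_i+\int u^2\nu_i(du)=\operatorname{Var}(\epsilon_i)\in(0,\infty)$, and for $s\ge0$,
$$\Psi_i(s):=\frac{d}{ds}\log E[e^{-s\epsilon_i}]=v_is+\int_0^\infty(1-e^{-su})\,u\,\nu_i(du).$$
This is the Laplace exponent of a subordinator $Y_i$, that is, a nondecreasing Lévy process, with drift $v_i$ and Lévy measure $u\,\nu_i(du)$. Take $Y_1,\dots,Y_k$ independent of each other and of $\epsilon$.

Let $\Lambda_+=\{i:a_i>0\}$ and $\Lambda_-=\{i:a_i<0\}$. Subscripts $\pm$ denote the corresponding subvectors, and $f_\pm=\prod_{i\in\Lambda_\pm}f_i$. Our prior is $\pi^*=\pi_+\otimes\pi_-$, where
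$$\pi_\pm(\cdot)=\int_0^\infty P\big\{(Y_i(|a_i|t))_{i\in\Lambda_\pm}\in\cdot\big\}\,dt .$$
Equivalently,
$$\int\exp\Big\{-\sum_{i\in\Lambda_\pm}s_i\mu_i\Big\}\pi_\pm(d\mu_\pm)=\frac1{\sum_{i\in\Lambda_\pm}|a_i|\Psi_i(s_i)}\qquad(s_i>0).\tag{4.1}$$
Put
$$g_\pm(x_\pm)=f_\pm(x_\pm)\Big/\int f_\pm(x_\pm-\mu_\pm)\,\pi_\pm(d\mu_\pm).\tag{4.2}$$
If one of the index sets is empty, its factor in $\pi^*$ is omitted and its function $g_\pm$ is zero.

By concavity, $\Psi_i(1/r)\ge\Psi_i(1)/r$ for $r\ge1$. Taking $s_i=1/r$ in (4.1) therefore gives
$$\pi_\pm(\|\mu_\pm\|\le r)\le C(1+r),\qquad\pi^*(\|\mu\|\le r)\le C(1+r)^2.\tag{4.3}$$
Log-concave densities are bounded and decay exponentially. So the integrals in (1.1) converge for $\pi^*$, locally uniformly in $x$, and $\epsilon$ has moments of all orders.

The support of $f_i$ is an interval. It is unbounded above, because $v_i>0$ or $\nu_i\neq0$. We take the version of $f_i$ which is positive exactly on an open interval $(l_i,\infty)$, $l_i\ge-\infty$, and put $S=\prod_i(l_i,\infty)$. Then $P_\mu(X\in S)=1$ for all $\mu\in\bar D$.

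We first treat the case where all $a_i>0$. Write $m=m_{\pi^*}$, and set $g=f/m$ on $S$ and $g=\infty$ off $S$. The process $Z(t)=(Y_i(a_it))_{i\le k}$ tends to infinity in every coordinate, and its generator is
$$L\varphi(x)=\sum_{i=1}^ka_i\Big[v_i\partial_i\varphi(x)+\int_0^\infty\{\varphi(x+ue_i)-\varphi(x)\}\,u\,\nu_i(du)\Big],$$
where $e_i$ is the $i$th coordinate vector. For smooth bounded $\varphi$ with bounded derivatives we have
$$E[a^t\epsilon\,\varphi(\epsilon)]=E[L\varphi(\epsilon)],\tag{4.4}$$
$$E[\varphi(\epsilon+Z(T))]-E[\varphi(\epsilon)]=\int_0^TE[L\varphi(\epsilon+Z(t))]\,dt.\tag{4.5}$$
Equation (4.4) is the Stein identity for infinitely divisible laws, applied in each coordinate; see Arras and Houdré (2018, Theorem 3.1 and Remark 3.1(i)). Equation (4.5) is Dynkin's formula. The prior was chosen so that the same operator appears in both.

**Lemma 4.1.** *Suppose that all $a_i>0$. Then $m>0$ on $S$ and $m=0$ off $S$. The function $g$ is nonincreasing in each coordinate, $\inf g=0$, and $\hat\theta^{\pi^*}(x)=a^tx+g(x)$ for almost all $x\in S$.*

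*Proof.* The paths of $Z$ start at zero and are right-continuous, so $\pi^*$ charges every neighbourhood of the origin. Hence $m>0$ on $S$. If $x\notin S$ and $\mu\in\bar D$, then $x-\mu\notin S$, so $m(x)=0$.

By log-concavity, $f_i(x_i-\mu_i)/f_i(x_i)$ is nondecreasing in $x_i>l_i$ for each $\mu_i\ge0$. Thus
$$\frac1{g(x)}=\int\prod_{i=1}^k\frac{f_i(x_i-\mu_i)}{f_i(x_i)}\,\pi^*(d\mu)$$
is nondecreasing on $S$, and $g$ is nonincreasing on $\mathbb R^k$. Since $\int m\,dx=\pi^*(\bar D)=\infty$ while $\int f\,dx=1$, we have $\inf g=0$.

Let $\varphi$ be smooth with compact support. Apply (4.4) conditionally on $Z(t)$ in the right side of (4.5), and let $T\to\infty$. We obtain
$$-\int\varphi f\,dx=\int_0^\infty E[a^t\epsilon\,\varphi(\epsilon+Z(t))]\,dt=\int\varphi(x)\int a^t(x-\mu)f(x-\mu)\,\pi^*(d\mu)\,dx,$$
with absolute convergence by (4.3). So $\int a^t(\mu-x)f(x-\mu)\pi^*(d\mu)=f(x)$ almost everywhere. Division by $m(x)$ completes the proof. □

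The next lemma plays the role, in several dimensions, of the monotonicity argument of Kubokawa (1994; 2012, Proposition 3.1).

**Lemma 4.2.** *Suppose that all $a_i>0$. Let $h$ be measurable and nonincreasing in each coordinate, with $0\le h\le g$. Then $E[h(\epsilon)^2]<\infty$ and*
$$E[\{a^t\epsilon+h(\epsilon)\}^2]\le E[(a^t\epsilon)^2].$$

*Proof.* Fix $c>0$ and let $U=\{h>c\}$. If $x\notin U$, then $x+\bar D$ is disjoint from $U$. Such an $x$ exists because $\inf g=0$. Also $f\ge cm$ on $U$, since $g>c$ there and both $f$ and $m$ vanish off $S$.

Let $\chi$ be a smooth probability density with compact support in $D$, and put
$$\varphi_j(x)=\int I(x+y/j\in U)\chi(y)\,dy .$$
This function is smooth with bounded derivatives, nonincreasing, and satisfies $0\le\varphi_j\le I_U$. Consequently $-L\varphi_j\ge0$ everywhere, $L\varphi_j=0$ off $U$, and $\varphi_j(\epsilon+Z(T))\to0$ almost surely as $T\to\infty$. By (4.4) and (4.5),
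$$\begin{aligned}-E[a^t\epsilon\,\varphi_j(\epsilon)]&=\int(-L\varphi_j)f\,dx\ \ge\ c\int(-L\varphi_j)\,m\,dx\\&=-c\int_0^\infty E[L\varphi_j(\epsilon+Z(t))]\,dt=c\,E[\varphi_j(\epsilon)].\end{aligned}$$
Since $\varphi_j\to I_U$ boundedly and locally in $L^1$, we conclude that
$$E[(a^t\epsilon+c)\,I(h(\epsilon)>c)]\le0 .$$

Integrate this over $0<c<M$, and write $h_M=\min\{h(\epsilon),M\}$. The result is
$$E[2a^t\epsilon\,h_M+h_M^2]\le0 .$$
By the Cauchy–Schwarz inequality, $E[h_M^2]\le4E[(a^t\epsilon)^2]$. Letting $M\to\infty$ proves both claims. □

We now return to coefficients of arbitrary sign.

**Proposition 4.1 (an explicit prior).** *Assume (C1) and (C3), with $\theta=a^t\mu$. The generalized Bayes estimator against $\pi^*$ is*
$$\hat\theta^{\pi^*}=a^tX+g_+(X_+)-g_-(X_-),\tag{4.6}$$
*and it is minimax and admissible.*

*Proof.* The prior and the likelihood factor over the two groups. So (4.6) follows from Lemma 4.1, applied to each group with coefficients $|a_i|$.

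Fix $\mu\in\bar D$. Put $\eta_\pm=\sum_{i\in\Lambda_\pm}|a_i|\epsilon_i$ and $G_\pm=g_\pm(\mu_\pm+\epsilon_\pm)$. The function $g_\pm(\mu_\pm+\cdot)$ is nonincreasing and is at most $g_\pm$, so Lemma 4.2 applies to it. By independence and $G_\pm\ge0$,
$$\begin{aligned}R(\mu,\hat\theta^{\pi^*})&=E[(\eta_++G_+)^2]+E[(\eta_-+G_-)^2]-2E[G_+]E[G_-]\\&\le E[\eta_+^2]+E[\eta_-^2]=R_0 .\end{aligned}$$
This proves minimaxity.

For admissibility, suppose that $R(\mu,\hat\theta)\le R(\mu,\hat\theta^{\pi^*})$ on $D$. Since $\pi^*$ may charge the boundary, we first extend this inequality to $\bar D$. Let $\mathbf 1$ be the vector of ones. On each line parallel to $\mathbf 1$, the function $g_\pm$ is monotone and so has at most countably many discontinuities. Hence, for $\mu\in\bar D$,
$$g_\pm(\mu_\pm+\epsilon_\pm+\mathbf 1/j)\to G_\pm\quad\text{almost surely as } j\to\infty .$$
The sequence is dominated by $g_\pm(\epsilon_\pm)$, which is square integrable by Lemma 4.2. Thus $R(\mu+\mathbf 1/j,\hat\theta^{\pi^*})\to R(\mu,\hat\theta^{\pi^*})$, and Lemma 2.1 gives $R(\mu,\hat\theta)\le R(\mu,\hat\theta^{\pi^*})$ on $\bar D$.

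We now use the method of Blyth (1951), with a logarithmic cutoff as in Brown and Hwang (1982). For $n\ge2$, let
$$\phi_n(\mu)=\max\Big\{0,\,1-\frac{\log(1+\|\mu\|)}{\log n}\Big\},\qquad w_n(\mu)=\frac{\min\{1,\,n/(1+\|\mu\|)\}}{(1+\|\mu\|)^2}.$$
If $\|\mu\|\le\|\mu'\|$, then
$$\{\phi_n(\mu)-\phi_n(\mu')\}^2\le\frac{\|\mu-\mu'\|^2w_n(\mu)}{(\log n)^2},\qquad w_n(\mu')\le w_n(\mu)\le(1+\|\mu-\mu'\|)^3w_n(\mu').$$
Therefore, for all $\mu,\mu'$ and $x$,
$$\begin{aligned}\{a^t(\mu-\mu')\}^2&\{\phi_n(\mu)-\phi_n(\mu')\}^2\\&\le\frac{C}{(\log n)^2}(1+\|\mu-\mu'\|)^7\min\{w_n(\mu),w_n(\mu')\}\\&\le\frac{C}{(\log n)^2}\big\{(1+\|x-\mu\|)^7w_n(\mu)+(1+\|x-\mu'\|)^7w_n(\mu')\big\}.\end{aligned}$$
By (4.3) and a dyadic decomposition, $\int w_nd\pi^*\le C\sum_{j\ge0}\min(1,n2^{-j})\le C\log n$. It follows that
$$\mathcal E_{\pi^*}(\phi_n)\le\frac{C\,E[(1+\|\epsilon\|)^7]}{(\log n)^2}\int w_n\,d\pi^*\le\frac C{\log n}.$$

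The risk of $(\hat\theta+\hat\theta^{\pi^*})/2$ is at most $R(\mu,\hat\theta^{\pi^*})-\frac14E_\mu[(\hat\theta-\hat\theta^{\pi^*})^2]$ on $\bar D$. Applying Lemma 2.2 to this estimator gives
$$\int E_\mu[(\hat\theta-\hat\theta^{\pi^*})^2]\,\phi_n(\mu)^2\,\pi^*(d\mu)\le\frac C{\log n}.$$
Since $\phi_n\uparrow1$, we get $\hat\theta=\hat\theta^{\pi^*}$ almost everywhere on $\{m_{\pi^*}>0\}=S$. The two estimators thus have the same risk function, and $\hat\theta^{\pi^*}$ is admissible. □

We close this section by evaluating (4.6) in two families.

For normal errors, $\nu_i=0$ and $Y_i(t)=v_it$, so $\pi_\pm$ is uniform on a ray. Let $s_\pm^2=\sum_{i\in\Lambda_\pm}a_i^2v_i$ and $z_\pm=\sum_{i\in\Lambda_\pm}|a_i|X_i/s_\pm$. Then (4.2) becomes $g_\pm=s_\pm\Phi'(z_\pm)/\Phi(z_\pm)$, where $\Phi$ is the standard normal distribution function. For $v_i=1$, this is the estimator of Kubokawa (2012, Proposition 4.1).

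Next, suppose that we observe $W_i$, where $W_i-\mu_i$ is gamma with known shape $\alpha_i\ge1$ and known scale $\sigma_i$. Here $X_i=W_i-\alpha_i\sigma_i$ and $\nu_i(du)=\alpha_iu^{-1}e^{-u/\sigma_i}du$. So $Y_i$ is compound Poisson with rate $\alpha_i\sigma_i$ and exponential jumps of mean $\sigma_i$. Adding a jump to the error raises its gamma shape by one. Summing over the number of jumps gives
$$\frac1{g_\pm}=\int_0^\infty\prod_{i\in\Lambda_\pm}\Big\{e^{-t|a_i|\alpha_i\sigma_i}\sum_{n=0}^\infty\frac{\Gamma(\alpha_i)\,(t|a_i|\alpha_iW_i)^n}{n!\,\Gamma(\alpha_i+n)}\Big\}\,dt .$$
For the sum $\mu_1+\mu_2$ with standard exponential errors, the uniform prior does not give a minimax estimator. In this case the integral is $\int_0^\infty e^{-2t}I_0(2\sqrt{tW_1})I_0(2\sqrt{tW_2})\,dt$, where $I_0$ is the modified Bessel function. Weber's second exponential integral then gives the admissible minimax estimator
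$$\hat\theta^{\pi^*}=W_1+W_2-2+\frac{2e^{-(W_1+W_2)/2}}{I_0(\sqrt{W_1W_2})}.$$

## 5. A relation to products and ratios of scale parameters

Let $W_1,\dots,W_k$ be independent gamma variables with known shapes $\alpha_i>0$ and unknown scales $\sigma_i$. Suppose that each scale has a known upper bound, normalized so that $0<\sigma_i<1$. Consider estimating $\rho=\prod_i\sigma_i^{a_i}$, with all $a_i\neq0$, under the loss $(\log\hat\rho-\log\rho)^2$. This includes products and ratios of bounded normal variances estimated from independent chi-square statistics.

Let $\psi$ be the digamma function, and put $X_i=\psi(\alpha_i)-\log W_i$ and $\mu_i=-\log\sigma_i>0$. The problem becomes that of estimating $a^t\mu=-\log\rho$ under squared error loss. Up to a shift, $\epsilon_i=X_i-\mu_i$ has the log-concave density $\exp(-\alpha_ix-e^{-x})/\Gamma(\alpha_i)$, which is the Gumbel density when $\alpha_i=1$. Malmstén's formula gives
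$$\log E[e^{-s\epsilon_i}]=\log\frac{\Gamma(\alpha_i+s)}{\Gamma(\alpha_i)}-s\psi(\alpha_i)=\int_0^\infty(e^{-su}-1+su)\frac{e^{-\alpha_iu}}{u(1-e^{-u})}\,du .$$
So (C3) holds, with $\Psi_i(s)=\psi(\alpha_i+s)-\psi(\alpha_i)$. By Proposition 4.1, $\hat\rho=\exp(-\hat\theta^{\pi^*})$ is generalized Bayes, admissible and minimax among estimators based on $W_1,\dots,W_k$.

If some scales are instead bounded below, the corresponding errors change sign and (C3) fails. Condition (C1) still holds, so Proposition 3.1 gives a generalized Bayes estimator with the same two properties, though not in closed form.
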